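# On the Relationship Between Deep and Shallow Sums of Squared Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone probabilistic circuits and Inception PCs are both *deep* sums of squares: their latent variables index exponentially many squared terms. Wang and Van den Broeck showed that even a monotone circuit of width two cannot always be replaced by one small real square. This raises the question of whether polynomially many squares suffice. We answer it at bounded width. Every bounded-width monotone structured circuit with parameters of polynomial bit length is *exactly* a polynomial-size sum of compatible squares. In contrast, we construct a bounded-width Inception PC of size $O(k)$ that needs exactly $2^{k-1}$ complex squares, even if each square is multiplied by its own monotone circuit. This separates Inception PCs from $\mu$SOCS and answers the open question of Wang and Van den Broeck. On $N$ Boolean variables, the cost of this conversion is $2^{\Theta(\sqrt N)}$ in the worst case if the vtree is kept, and can be $2^{\Omega(N^{1/3})}$ for every vtree.

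## 1 Introduction

A probabilistic circuit (PC) that models a distribution needs some guarantee that its output is non-negative. *Monotone* circuits get this from non-negative parameters. *Squared* circuits allow arbitrary parameters and square the output (Loconte et al. 2024). Either class can be exponentially more succinct than the other (Wang and Van den Broeck 2025; Loconte, Mengel, and Vergari 2025).

Two ways of combining them have been proposed. *Inception PCs* (Wang and Van den Broeck 2025) sum some latent variables outside the square (*1-norm latents*) and others inside it (*2-norm latents*). Loconte, Mengel, and Vergari (2025) instead use an explicit sum of compatible squares (SOCS), optionally multiplied by a monotone circuit ($\mu$SOCS). These shallow models are cheaper to train, because their unnormalized likelihoods can be evaluated without materializing a square.

The relationship between the two approaches was left open. Loconte, Mengel, and Vergari ask whether monotone circuits have small SOCS. Wang and Van den Broeck observe that $\mu$SOCS makes the two types of latents independent, and ask whether this loses expressive efficiency.

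In this work, we show that at bounded width it is precisely the dependence between the two types that prevents a shallow representation. Our contributions are as follows:

- We convert every bounded-width monotone structured circuit, with parameters of polynomial bit length, into an exactly equal SOCS of polynomial size. Thus no such circuit can extend the known separation from one square to sums of squares (Section 3).
- We give a bounded-width Inception PC for which enumerating all values of the 1-norm latents is optimal, even when monotone multipliers are allowed. For real or large categorical variables, this bound does not require the competing circuits to be structured (Section 4.1).
- We transfer the separation to Boolean variables, and show that its exponent is tight when the vtree is kept (Section 4.2).

## 2 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$, $\mathbf 1[\cdot]$ for indicators, and $\|\cdot\|$ for the Euclidean norm. For a function $f$, $\|f\|_Z$ is its maximum modulus on a set $Z$, and $\|f\|_\infty$ is its maximum modulus overall. All circuits are smooth and decomposable, with univariate inputs. Size is the number of edges.

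**Definition 1 (Structured Circuit, Width).** A *vtree* is a rooted binary tree whose leaves are the variables. A *structured circuit of width $r$* assigns to each vtree node $v$ a vector $\alpha_v$ of at most $r$ functions. At a leaf these are input functions. At a node with children $v',v''$,

$$\alpha_v(i)=\sum_{j,l}\theta_{v,ijl}\,\alpha_{v'}(j)\,\alpha_{v''}(l).$$

The root has one function, the output. The circuit is *monotone* if all weights and input values are non-negative. It has *range $B$* if the nonzero ones lie in $[2^{-B},2^B]$.

This is the usual layered form of a structured-decomposable circuit, and it has size $O(Nr^3)$ on $N$ variables. Multiplying two circuits on the same vtree multiplies their widths.

If we cut some vtree edges, the output can be written as

$$\sum_{\sigma}\prod_{C}T_C(\boldsymbol V_C)[\sigma_{\partial C}].\tag{1}$$

Here $\sigma$ assigns an index in $[r]$ to each cut edge, and $C$ ranges over the resulting components, with variables $\boldsymbol V_C$ and incident cut edges $\partial C$. For a monotone circuit, every $T_C$ is non-negative.

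**Definition 2 (Inception PC).** An Inception PC represents $p(\boldsymbol V)=\sum_{\boldsymbol u}|f(\boldsymbol V,\boldsymbol u)|^2$, where $f$ is a complex structured circuit over $\boldsymbol V$ and the 1-norm latents $\boldsymbol U$.

We have summed the 2-norm latents out of $f$, which does not increase its size. The next class contains both shallow models.

**Definition 3 (Weighted Sum of Squares).** A *weighted sum of $K$ squares* is an expression

$$p=\sum_{a=1}^K m_a\,|f_a|^2,\tag{2}$$

where the $m_a$ are monotone circuits and the $f_a$ are complex circuits. Its size is $K$ plus the total size of the circuits used.

When all circuits share a vtree, taking $m_a=1$ gives SOCS, and taking $m_1=\dots=m_K$ gives $\mu$SOCS. Constants can be absorbed into the $f_a$, so our results also hold for representation up to normalization.

## 3 Expressive Efficiency of Monotone Circuits and Shallow Sums of Squares

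We start from the known limitation of a single square.

**Theorem 1** (Wang and Van den Broeck 2025). *Every real structured circuit $f$ with $f^2=1+\sum_{i=0}^{N-1}2^iV_i$ on $\{0,1\}^N$ has size $2^{\Omega(N)}$.*

This function has a monotone circuit of width two and range $N$. It is also a sum of $N+1$ squares, but that looks like an accident of its additive form. A two-state hidden Markov model sums over $2^N$ latent paths, and one might expect it to defeat any short sum of squares. We show that it does not.

**Theorem 2 (Flattening Monotone Circuits).** *Let $N,r\ge2$ and $B\ge1$. Let $p$ be computed by a monotone structured circuit of width $r$ and range $B$ over $N$ finite-valued variables. Then $p$ is exactly a real SOCS with $N^{O(\log r)}$ squares and size $(NBr)^{O(r^2)}$. The vtree of the SOCS depends only on the original vtree.*

*Proof.* (Sketch) We balance the vtree and run the circuit with rounded values. The rounded output $\hat p$ is computed through polynomially many deterministic states, so its square root has a small circuit. Write $p=\hat p(1+\delta)$, so that

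$$p=\tfrac12\hat p\,\big[(1+\delta)^2+(1-\delta^2)\big].$$

Given the rounded states, the rescaled error is computed by products and convex combinations. Both operations preserve the property that $1-z^2$ is a short sum of squares. The full proof is in Appendix A.1. ∎

**Corollary 1.** *Consider a polynomial-size weighted sum of squares on a common vtree, over finite-valued variables. If its monotone circuits have bounded width and polynomial range, then it equals a polynomial-size SOCS.*

So at bounded width, a shallow sum can replace either type of latent alone, and both types when they are independent. We next consider what happens when they interact.

## 4 Separating Inception PCs from Weighted Sums of Squares

The proof of Theorem 1 bounds a rank across one vtree cut. That method cannot work here. Across any one cut, an Inception PC of width $r$ has the form

$$\operatorname{Tr}\big(A(\boldsymbol x)A'(\boldsymbol y)\big)=\big\|A(\boldsymbol x)^{1/2}A'(\boldsymbol y)^{1/2}\big\|_F^2$$

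for positive semidefinite $r\times r$ matrices $A,A'$. This is a sum of $r^2$ squares of functions of rank at most $r$. A separation must therefore use many cuts at once.

### 4.1 A Separating Function

A *gadget* is a group of 13 variables $\omega=(x_1,\dots,x_6,y_1,\dots,y_6,z)$ in $[0,1)$, with value

$$g(\omega)=1+\sum_{j=1}^6x_jy_j-8z.$$

Take $k$ *sites*, each with four gadgets. Write $g_{i,w,u}$ for their values, where $i\in[k]$ and $w,u\in\{0,1\}$. On these $52k$ variables, define

$$p_k=P(g):=\sum_{\boldsymbol u\in\{0,1\}^k}\Big(\prod_{i=1}^k g_{i,0,u_i}+\prod_{i=1}^k g_{i,1,u_i}\Big)^2.\tag{3}$$

The expression inside the square is $(1,1)\prod_i\operatorname{diag}(g_{i,0,u_i},g_{i,1,u_i})\,(1,1)^{\top}$. Each factor is a fixed multi-affine function of 52 variables and one latent bit. Hence $p_k$ is an Inception PC of constant width and size $O(k)$ on a linear vtree.

Let $G_\beta=2^{-\beta}\{0,\dots,2^\beta-1\}$ be the set of $\beta$-bit numbers in $[0,1)$.

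**Theorem 3 (Enumeration is Optimal).** *There is an absolute constant $c$ with the following property. Let $k\ge2$, $s\ge2^k$ and $\beta\ge c\log_2s$. Suppose that $p_k$ has a representation (2) on $G_\beta^{52k}$, in which the circuits together have at most $s$ input nodes per variable. Then $K\ge2^{k-1}$.*

*Proof.* (Sketch) Bounded functions built from few input functions cannot distinguish a tiny gadget value from zero. We use this to replace the squared functions by multilinear functions of the gadget values, nearly preserving their quadratic relations. The cross terms in (3) then force $2^k$ nearly orthonormal coefficient vectors. Non-negativity of the multipliers forces each real term of (2) to contribute only one dimension. The full proof is in Appendix A.2. ∎

The bound is attained, because the $2^k$ real squares in (3) pair up into $2^{k-1}$ complex squares. A representation on $[0,1)^{52k}$ restricts to every grid, which gives the following.

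**Corollary 2.** *Over real variables, the least number of terms in a weighted sum of squares for $p_k$ is exactly $2^{k-1}$, however large its circuits are. Over categorical variables with $2^{\lceil ck\rceil}$ values, every such sum has size at least $2^{k-1}$. In particular, Inception PCs can be exponentially smaller than $\mu$SOCS.*

### 4.2 Boolean Variables

Spelling the variables in binary gives a separation in the setting of Theorems 1 and 2.

**Theorem 4.** *There is a family of Inception PCs on $N$ Boolean variables, of constant width and size $O(N)$, for which every weighted sum of squares on a common vtree has size $2^{\Omega(N^{1/3})}$. On the vtree of the Inception PC itself, the size is $2^{\Omega(\sqrt N)}$.*

The second bound is the best possible.

**Proposition 1.** *Every bounded-width Inception PC on $N$ Boolean variables equals a SOCS of size $2^{O(\sqrt N)}$ on the same vtree, with its latent leaves removed.*

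Both proofs are in Appendix A.3.

## 5 Related Work

The closest results are the separations from a single real square by Wang and Van den Broeck (2025) and Loconte, Mengel, and Vergari (2025). Glasser et al. (2019) compare the corresponding tensor networks. Gonçalves and Zuidberg Dos Martires (2026) separate positive unital circuits from monotone circuits, and structured from unstructured ones. None of these works separates Inception PCs from $\mu$SOCS or gives the conversion in Theorem 2.

Several ingredients come from elsewhere. Tree balancing goes back to Brent (1974), and was developed for structured PCs by Zhang et al. (2025). Rounding a dynamic program to geometric scales is standard in approximate counting (Gopalan et al. 2011). Completing a bounded quantity to a unit vector is the idea behind unitary dilation. We combine these to remove the rounding error exactly.

Our gadget is a variant of the constant-dimensional inner products that Hatami, Hosseini, and Lovett (2020) showed to have exponentially small discrepancy. Extracting a polynomial sum of squares from behavior near a zero is in the spirit of Scheiderer (2018). Lee, Raghavendra, and Steurer (2015) relate semidefinite factorizations to low-degree sums of squares, without tracking the number of squares.

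## 6 Conclusion

At bounded width, deep sums of squares with independent 1-norm and 2-norm latents have exact shallow representations of polynomial size. Once the latents interact, nothing better than enumerating them need be possible. Our results concern exact representation. Theorem 2 does not give a polynomial bound when the width grows with $N$. For Boolean variables and a freely chosen vtree, we leave a gap between the exponents $1/3$ and $1/2$.

## Appendix A: Proofs

### A.1 Theorem 2 and Corollary 1

**Balancing the Vtree.**

**Lemma 1.** *For every vtree $T$ on $N$ variables there is a vtree $T'$ of depth $O(\log N)$ such that every circuit of width $r$ on $T$ equals a circuit of width at most $r^2$ on $T'$. If the first is monotone with range $B$, then the second is monotone, and the nonzero values of its nodes lie in $[2^{-2NB},(r2^B)^{2N}]$.*

*Proof.* We use two kinds of pieces, each with a table of at most $r^2$ functions. The subtree at $v$ has table $\alpha_v$. For a proper descendant $w$ of $v$, the *context* $(v,w)$ consists of the variables below $v$ but not below $w$. The vector $\alpha_v$ is linear in $\alpha_w$, and the table of the context is the matrix of this map.

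Split a subtree into a context and a subtree, at a node holding between one third and two thirds of its leaves.

A context consists of subtrees hanging off a path. If there is only one, the context's table is a linear function of that subtree's table, and we continue with the subtree. Otherwise, choose a hanging subtree such that those above it and those below it each hold at most half of the variables. In at most two splits, separate the contexts above it, at it, and below it.

Every three splits shrink a piece to at most two thirds of its size, so the splits define a vtree $T'$ of logarithmic depth. At each split the table is a matrix product of the two smaller tables. The linear maps are absorbed into weights or inputs. Finally, each table entry is a sum of at most $r^{2N}$ products of at most $2N$ original parameters. ∎

From now on we work on $T'$, with width $R=r^2$.

**Rounding.** Let $\eta=1/(4N)$, and let $\operatorname{rd}$ round down to an integer power of $1+\eta$, with $\operatorname{rd}(0)=0$. Define the *state* $\hat\alpha_v$ to be $\operatorname{rd}(\alpha_v)$ at a leaf, and otherwise

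$$\hat\alpha_v(i)=\operatorname{rd}\Big(\sum_{j,l}\theta_{v,ijl}\,\hat\alpha_{v'}(j)\,\hat\alpha_{v''}(l)\Big).$$

If the subtree at $v$ has $n_v$ nodes, put $\varepsilon_v=(1+\eta)^{n_v}-1<1$. By induction, $\hat\alpha_v\le\alpha_v\le(1+\varepsilon_v)\hat\alpha_v$. By Lemma 1, each coordinate of $\hat\alpha_v$ takes $O(N^2(B+\log r))$ values. So each node has $(NBr)^{O(R)}$ states.

**Carrying the Error.**

**Lemma 2.** *For each $v$ and $i$ there is a function $(z_{v,i},h_{v,i})$ of the variables below $v$, whose values are unit vectors in $\mathbb R\times\mathbb R^{d_v-1}$ with $d_v=N^{O(\log r)}$, such that*

$$\alpha_v(i)=\hat\alpha_v(i)\,(1+\varepsilon_vz_{v,i}).$$

*Moreover, let $\Phi_v$ list the constant $1$ and the coordinates of these vectors for all $i$. For fixed states of the children, $\Phi_v$ is a bilinear function of $\Phi_{v'}$ and $\Phi_{v''}$.*

*Proof.* If $\hat\alpha_v(i)=0$, then $\alpha_v(i)=0$, and we use a constant unit vector. So assume $\hat\alpha_v(i)>0$. At a leaf, the equation determines $z\in[0,1]$, and we take $h=\sqrt{1-z^2}$.

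At an internal node, write $(z'_j,h'_j)$ and $(z''_l,h''_l)$ for the children's vectors, and $\varepsilon',\varepsilon''$ for their error bounds. Put

$$\pi_{jl}=\theta_{v,ijl}\,\hat\alpha_{v'}(j)\,\hat\alpha_{v''}(l)/\hat\alpha_v(i),\qquad \pi=\sum_{j,l}\pi_{jl}\in[1,1+\eta].$$

The required value $z=z_{v,i}$ satisfies

$$\varepsilon_vz=(\pi-1)+\sum_{j,l}\pi_{jl}\big(\varepsilon'z'_j+\varepsilon''z''_l+\varepsilon'\varepsilon''z'_jz''_l\big).$$

The coefficients on the right are non-negative, and their sum is $\pi(1+\varepsilon')(1+\varepsilon'')-1\le\varepsilon_v$.

Give each child two extra indices, carrying constant unit vectors with first coordinates $1$ and $0$. Then $z=\sum_{j,l}\lambda_{jl}z'_jz''_l$, where $\lambda$ is a probability vector depending only on the children's states. Let $h$ be the concatenation, over all $j,l$, of

$$\sqrt{\lambda_{jl}}\;\big(z'_jz''_l-z,\;\;h'_j,\;\;z'_jh''_l\big).$$

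Since $\|h'_j\|^2+(z'_j)^2\|h''_l\|^2=1-(z'_jz''_l)^2$, we get

$$\|h\|^2=\sum_{j,l}\lambda_{jl}\big[(z'_jz''_l-z)^2+1-(z'_jz''_l)^2\big]=1-z^2.$$

All coordinates are bilinear as claimed. Also $d_v\le(R+2)^2(d_{v'}+d_{v''})$, and the depth is $O(\log N)$. ∎

**Assembling the Squares.** At each vtree node $v$, take the functions $\mathbf 1[\hat\alpha_v=\sigma]\,\Phi_v(j)$ for all states $\sigma$ and coordinates $j$. The children's states determine the parent's state. So by Lemma 2, these functions form a real structured circuit of width $(NBr)^{O(R)}$. At the root,

$$p=\hat\alpha(1+\varepsilon z)=\frac{\hat\alpha}{2}\Big[(1+\varepsilon z)^2+(1-\varepsilon^2)+\varepsilon^2\|h\|^2\Big].$$

This is a sum of $N^{O(\log r)}$ squares. Each squared function is $\sqrt{\hat\alpha}$ times a linear function of $\Phi$, and hence is a linear combination of the functions just built. This proves Theorem 2.

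For Corollary 1, write each $m_a$ as $\sum_b q_{ab}^2$ by Theorem 2, and move each $f_a$ to $T'$ by Lemma 1. Then $p=\sum_{a,b}|q_{ab}f_a|^2$. ∎

### A.2 Theorem 3

We use only the following consequence of the hypothesis, obtained by expanding the circuits.

> **(L)** Each variable has a list of at most $s$ complex functions and a list of at most $s$ non-negative functions. Each $f_a$ is a linear combination of products that take one function from each variable's first list. Each $m_a$ is a non-negative combination of such products from the second lists.

Taking real and imaginary parts gives $K'=2K$ terms with real $f_a$, and first lists of at most $2s$ real functions. We show that $K'\ge2^k$.

**Conventions.** Put $t=2^{-\beta/11}\le s^{-c/11}$. We write $A\lesssim A'$ for $A\le s^{O(1)}A'$, where the exponent is absolute and independent of $c$. This absorbs factors $2^{O(k)}$. We take $c$ sufficiently large.

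We use three standard facts.

- *Auerbach's lemma.* A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
- *John's theorem.* A seminorm on a real space of dimension $d$ is within a factor $\sqrt d$ of a Euclidean seminorm.
- Bounds for linear maps between weighted supremum norms multiply under tensor products. This follows by applying the maps one at a time.

**Absorbing the Multipliers.** By (L), $m_a=\sum_Jm_{aJ}$, where each $m_{aJ}$ is a non-negative multiple of a product of listed functions. Define arrays of functions

$$X_{aJJ'}=(m_{aJ}m_{aJ'})^{1/4}f_a,\qquad Y_{aJ}=X_{aJJ}.$$

All entries lie in $\bigotimes_V\mathcal A_V$, where $\mathcal A_V$ is a space of functions of the variable $V$, of dimension at most $2s^3$. For arrays $X,X'$ of this shape, define the bilinear map

$$\Delta(X,X')_{aJJ'}=X_{aJJ}X'_{aJ'J'}-X_{aJJ'}X'_{aJJ'}.$$

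At every assignment,

$$\|Y\|^2=p_k,\qquad \Delta(X,X)=0,\qquad \sum_{a,J,J'}X_{aJJ'}^4\le p_k^2.\tag{4}$$

By Cauchy–Schwarz, any two assignments $\boldsymbol\omega,\boldsymbol\omega'$ satisfy

$$\|\Delta(X(\boldsymbol\omega),X(\boldsymbol\omega'))\|\le2\sqrt{p_k(\boldsymbol\omega)\,p_k(\boldsymbol\omega')}.\tag{5}$$

**Small Gadget Values are Hidden.** For $|h|<1$, define a distribution $\mu_h$ on one gadget as follows. Draw all $x_j,y_j$ uniformly from $[0,1)$, set $z=(1+\sum_jx_jy_j-h)/8$, and round all 13 numbers down to $G_\beta$. On the support of $\mu_h$,

$$|g-h|\le20\cdot2^{-\beta}\le t^{10}.$$

**Lemma 3.** *Let $q$ lie in a tensor product of 13 spaces of univariate functions, each of dimension at most $d$. Then the first two derivatives of $h\mapsto\mathbb E_{\mu_h}q$ are $O(d^{13}\|q\|_\infty)$.*

*Proof.* Expanding in Auerbach bases, it suffices to treat $q=\chi(z)\prod_ja_j(x_j)b_j(y_j)$ with all factors bounded by one. View the factors as step functions supported on $[0,1)$. By Cauchy–Schwarz and Plancherel,

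$$\Big|\iint a_j(x)b_j(y)e^{-\mathrm i\xi xy}\,dx\,dy\Big|=\Big|\int a_j(x)\,\widehat{b_j}(\xi x)\,dx\Big|\le\sqrt{2\pi/|\xi|}.$$

Let $\kappa$ be the image of the signed measure $\prod_ja_j(x_j)b_j(y_j)\,dx\,dy$ under the map $\sum_jx_jy_j$. Then $|\widehat\kappa(\xi)|\le\min\{1,(2\pi/|\xi|)^3\}$. So $\kappa$ has a density whose weak derivatives of order at most two have $L^2$ norm $O(1)$. Now

$$\mathbb E_{\mu_h}q=\int\chi\big((1+\sigma-h)/8\big)\,d\kappa(\sigma)$$

is a convolution of this density with a function of $L^2$ norm $O(1)$. The claim follows by Cauchy–Schwarz. ∎

**Splitting One Gadget.** Let $\mathcal U$ be the tensor product of the 13 spaces $\mathcal A_V$ of a gadget, and let $Z$ be the support of $\mu_0$. Replace $\|\cdot\|_\infty$ and $\|\cdot\|_Z$ on $\mathcal U$ by their Euclidean approximations. Choose a basis that is orthonormal for the first and orthogonal for the second.

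Let $H$ be the coordinate projection onto the basis vectors whose second seminorm is below $t^2$, and let $E=I-H$. Then

$$\|Hf\|_\infty,\ \|Ef\|_\infty\lesssim\|f\|_\infty,\qquad \|Hf\|_Z\lesssim t^2\|f\|_\infty,\qquad \|Ef\|_\infty\lesssim t^{-2}\|f\|_Z.\tag{6}$$

For a basis vector $e$ kept by $H$, Lemma 3 applied to $e^2$ gives

$$\mathbb E_{\mu_t}e^2\le\mathbb E_{\mu_t}e^2+\mathbb E_{\mu_{-t}}e^2\le2\,\mathbb E_{\mu_0}e^2+s^{O(1)}t^2\lesssim t^2.$$

Apply Markov's inequality to the sum of these $e^2$. We obtain a set of *good* points $\omega$, of $\mu_t$-probability at least $1-1/(8k)$, at which

$$|Hf(\omega)|\lesssim t\,\|f\|_\infty\quad\text{for all }f\in\mathcal U.\tag{7}$$

**Linearizing One Site.** Number the gadgets of a site $1,\dots,4$. On $\mathcal W=\mathcal U_1\otimes\dots\otimes\mathcal U_4$, use the norm

$$\|f\|_*=\|f/\gamma\|_\infty,\qquad \gamma=t^{10}+\max_j|g(\omega_j)|.$$

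Let $\Pi_j$ apply $E$ to the gadgets before $j$, apply $H$ to gadget $j$, and leave the later gadgets unchanged. We have $\|f\|_\infty\le8\|f\|_*$ and $\|f\|_{Z^4}\le2t^{10}\|f\|_*$. So by (6),

$$\Big\|f-\sum_j\Pi_jf\Big\|_\infty=\|(E_1\otimes\dots\otimes E_4)f\|_\infty\lesssim t^2\|f\|_*.\tag{8}$$

For $S\subseteq[4]$, put $L_S=t^{-1}\sum_{j\in S}\Pi_j$. Define two product distributions $\nu_S$ and $\nu'_S$ on the site. Under both, each gadget in $S$ follows $\mu_t$ conditioned on being good. The other gadgets follow $\mu_t$ under $\nu_S$, and $\mu_0$ under $\nu'_S$.

**Lemma 4.** *Let $n\le4$, and let $f_1,\dots,f_n\in\mathcal W$ satisfy $\|f_l\|_*\le1$. Then*

$$\Big|\,\mathbb E_{\nu_S}\prod_lL_Sf_l-\mathbb E_{\nu'_S}\prod_l(f_l/t)\,\Big|\lesssim t.$$

*Proof.* Fix good values of the gadgets in $S$. By (6) and (7), $|L_Sf_l|\lesssim1$ for all values of the other gadgets. As a function of any one of them, $\prod_lL_Sf_l$ satisfies the hypothesis of Lemma 3 with $d=(2s^3)^4$. Changing these gadgets from $\mu_t$ to $\mu_0$, one at a time, therefore changes the expectation by $\lesssim t$.

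On the support of $\nu'_S$, (6) gives $|\Pi_jf_l|\lesssim t^2$ for $j\notin S$. With (8), this gives $|L_Sf_l-f_l/t|\lesssim t$. Also $\gamma\le2t$ there, so $|f_l/t|\le2$. Replacing the factors one at a time completes the proof. ∎

**Combining the Sites.** Now let $S=(S_1,\dots,S_k)$ choose a subset at every site, and let $L_S,\nu_S,\nu'_S$ denote the products over sites. Let $Q\in(\bigotimes_i\mathcal W_i)^{\otimes n}$ be a function of $n\le4$ full assignments, with

$$|Q(\boldsymbol\omega^1,\dots,\boldsymbol\omega^n)|\lesssim\prod_{l,i}\gamma(\boldsymbol\omega^l_i).$$

We claim that

$$\Big|\,\mathbb E_{\nu_S}(L_S^{\otimes n}Q)(\boldsymbol\omega,\dots,\boldsymbol\omega)-t^{-nk}\,\mathbb E_{\nu'_S}Q(\boldsymbol\omega,\dots,\boldsymbol\omega)\,\Big|\lesssim t.\tag{9}$$

Each of the two terms is a tensor product of $k$ linear functionals, one on each $\mathcal W_i^{\otimes n}$. In the weighted supremum norm, each functional of the second term has norm at most $16$, because $\gamma\le2t$ on the support of $\nu'_S$. Corresponding functionals differ in norm by $\lesssim t$, by Lemma 4 and expansion in an Auerbach basis of $\mathcal W_i$. So those of the first term have norm at most $17$. Telescoping over the sites costs a factor $k\,17^k\lesssim1$, which proves (9).

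By (3), $p_k\le2^{k+2}\prod_i\gamma(\boldsymbol\omega_i)^2$. So by (4) and (5), we may apply (9) to each of

$$\langle Y^1,Y^2\rangle,\qquad\langle Y^1,Y^2\rangle\langle Y^3,Y^4\rangle,\qquad\langle\Delta(X^1,X^2),\Delta(X^3,X^4)\rangle,$$

where superscripts indicate the assignment. Let $\mathbf 1_S$ be the vector of gadget values that is $1$ on $S$ and $0$ elsewhere. On the support of $\nu'_S$, we have $t^{-2k}p_k=P(g/t)$, which differs from $P(\mathbf 1_S)$ by $\lesssim t^9$. Expanding the square below, we obtain

$$\mathbb E_{\nu_S}\Big[\big(\|L_SY\|^2-P(\mathbf 1_S)\big)^2+\|\Delta(L_SX,L_SX)\|^2\Big]\lesssim t.$$

Conditioning on all $4k$ gadgets being good at most doubles this expectation, and gives the same distribution for every $S$. Sum over the $16^k$ choices of $S$. We find one assignment $\boldsymbol\omega^*$ such that $X^S=(L_SX)(\boldsymbol\omega^*)$ and $Y^S=(L_SY)(\boldsymbol\omega^*)$ satisfy

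$$\big|\,\|Y^S\|^2-P(\mathbf 1_S)\big|\lesssim t^{1/2},\qquad\|\Delta(X^S,X^S)\|\lesssim t^{1/2}\qquad\text{for every }S.\tag{10}$$

By the definition of $L_S$, both $X^S$ and $Y^S$ are exactly additive under disjoint unions in each $S_i$.

**Finding Orthonormal Vectors.** Label the gadgets of a site by $(w,u)$ again. First take singletons $S_i=\{(w_i,u_i)\}$. If $\boldsymbol w$ is not constant, then $P(\mathbf 1_S)=0$, so $\|Y^S\|\lesssim t^{1/4}$. If $\boldsymbol w$ is constant, then $P(\mathbf 1_S)=1$. Write $y_{\boldsymbol u}$ for $Y^S$ when $\boldsymbol w$ is all zero, and $y'_{\boldsymbol u}$ when it is all one.

Next take $S_i=\{(0,u_i),(1,v_i)\}$. Then $P(\mathbf 1_S)=2+2\cdot\mathbf 1[\boldsymbol u=\boldsymbol v]$, and additivity gives $\|Y^S-y_{\boldsymbol u}-y'_{\boldsymbol v}\|\lesssim t^{1/4}$. By (10),

$$|\langle y_{\boldsymbol u},y'_{\boldsymbol v}\rangle-\mathbf 1[\boldsymbol u=\boldsymbol v]|\lesssim t^{1/4}.$$

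Hence $\|y_{\boldsymbol u}-y'_{\boldsymbol u}\|\lesssim t^{1/8}$, and so

$$|\langle y_{\boldsymbol u},y_{\boldsymbol v}\rangle-\mathbf 1[\boldsymbol u=\boldsymbol v]|\lesssim t^{1/8}.\tag{11}$$

**Each Term Contributes One Dimension.** Keep the last choice of $S$, and split $S_1$ into its two singletons. This writes $X^S=A+A'$. The diagonal parts of $A$ and $A'$ are within $\lesssim t^{1/8}$ of $y_{\boldsymbol u}$ and $y_{\boldsymbol v}$ respectively.

Define arrays indexed by $(a,J,J')$:

$$F=A_{aJJ}A_{aJ'J'},\qquad F'=A'_{aJJ}A'_{aJ'J'},\qquad M=A_{aJJ}A'_{aJ'J'}+A_{aJ'J'}A'_{aJJ}.$$

Each has norm $\lesssim1$. Apply the second bound in (10) to $A$, $A'$ and $A+A'$. It shows that $F$, $F'$ and $M$ are within $\lesssim t^{1/2}$, in norm, of the entrywise products $A^2$, $(A')^2$ and $2AA'$.

These products satisfy $\|2AA'\|^2=4\langle A^2,(A')^2\rangle$. Therefore

$$\sum_{a,J,J'}\big(A_{aJJ}A'_{aJ'J'}-A_{aJ'J'}A'_{aJJ}\big)^2=\|M\|^2-4\langle F,F'\rangle\lesssim t^{1/2}.$$

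Let $y^a_{\boldsymbol u}$ be the block of $y_{\boldsymbol u}$ belonging to term $a$. By Lagrange's identity,

$$\sum_a\Big(\|y^a_{\boldsymbol u}\|^2\|y^a_{\boldsymbol v}\|^2-\langle y^a_{\boldsymbol u},y^a_{\boldsymbol v}\rangle^2\Big)\lesssim t^{1/8}.\tag{12}$$

**Counting Dimensions.** Let $\rho=\sum_{\boldsymbol u}y_{\boldsymbol u}y_{\boldsymbol u}^\top$, with diagonal blocks $\rho_1,\dots,\rho_{K'}$. By (11), $\rho$ has $2^k$ nonzero eigenvalues, all in $[1-\epsilon,1+\epsilon]$ for some $\epsilon\lesssim t^{1/8}$.

Summing (12) over $\boldsymbol u,\boldsymbol v$, and enlarging $\epsilon$ if necessary, gives $\sum_a[(\operatorname{Tr}\rho_a)^2-\operatorname{Tr}\rho_a^2]\le\epsilon$. Thus

$$\frac{4^k(1-\epsilon)^2}{K'}\le\sum_a(\operatorname{Tr}\rho_a)^2\le\operatorname{Tr}\rho^2+\epsilon\le2^k(1+\epsilon)^2+\epsilon.$$

For sufficiently large $c$, this forces $K'>2^k-1$. Hence $2K\ge2^k$. ∎

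### A.3 Theorem 4 and Proposition 1

**Cutting a Vtree.** Suppose some leaves of a vtree are marked, and let $b\ge2$. Repeatedly detach a lowest subtree that contains at least $b$ of the remaining marked leaves. Every resulting component has fewer than $2b$ marked leaves, and all but at most one have at least $b$. The components themselves form a tree, so more than half of them have at most two incident cut edges.

**Existence of a Compact Inception PC.** Write each site matrix in Section 4.1 as a product of 52 constant-size matrices $M_j+V_jM'_j$, one for each variable $V_j$ of the site. Only $M_1$ and $M'_1$ depend on the site's latent bit, which is then stored in the matrix index. Pad all matrices to a common size.

Our Boolean circuit has $n$ steps. Each step has six instruction bits, one data bit $d$, and one latent bit, so $N=7n$. The circuit maintains a pair of row vectors $(\psi,\psi')$, initially $((1,1,0,\dots,0),0)$. The instructions are:

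- *skip*: do nothing;
- *read*: set $\psi'\leftarrow(\psi'+d\psi)/2$;
- *commit $j$*, for $j\in[52]$: read, then set $(\psi,\psi')\leftarrow(\psi M_j+\psi'M'_j,\,0)$.

Unused codes mean *skip*. The instruction *commit* $1$ uses the latent bit of its step. Every other instruction also multiplies both vectors by the indicator that this bit is zero. The output is the sum of the first two coordinates of $\psi$. All updates are linear, so this is an Inception PC of constant width and size $O(N)$ on a linear vtree.

Let $\ell=52k$. Choose any $\ell$ groups of $\beta$ data bits, with each group entirely before the next. Use *read* within a group, the appropriate *commit* on its last bit, and *skip* elsewhere. Each group then spells a number in $G_\beta$, least significant bit first, and the restricted circuit represents $p_k$.

**Lower Bound.** Take a weighted sum of squares of size at most $2^k$ on a common vtree. Set $s=4^k$ and $\beta=\lceil2ck\rceil$, and suppose $n\ge9\ell^2\beta$.

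Mark the data bits and cut the vtree with $b=\ell\beta$. There are at least $4\ell$ components. So we can choose $\ell$ of them, each with at least $\ell\beta$ data bits and at most two incident cut edges.

Scan the steps in order. As soon as some unused chosen component has supplied $\beta$ data bits, make those bits the next group, mark the component used, and restart all counts. A round passes at most $\beta$ bits of each unused component, so all $\ell$ rounds succeed.

Fix all other variables so that the function becomes $p_k$, and regard each group as one variable. By (1), a circuit of width $r$ contributes at most $r^2$ functions to the list of each group. For a monotone circuit, these functions and their coefficients are non-negative. The widths sum to at most $2^k$, so (L) holds with $s=4^k$.

Appendix A.2 now gives $K\ge2^{k-1}$. Since $9\ell^2\beta=O(k^3)$, the size is $2^{\Omega(N^{1/3})}$.

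On the original linear vtree, consecutive runs of $\beta$ steps already have at most two incident cut edges. Then $n\ge\ell\beta=O(k^2)$ suffices, and the size is $2^{\Omega(\sqrt N)}$. This proves Theorem 4. ∎

**Upper Bound.** For Proposition 1, let the width be $r$. Mark the observed variables and cut with $b=\lceil\sqrt N\rceil$, which uses at most $\sqrt N$ cut edges.

Substitute (1) into $\sum_{\boldsymbol u}|f|^2$. The result depends on a component $C$ only through the matrix

$$\sum_{\boldsymbol u_C}T_C(\boldsymbol V_C,\boldsymbol u_C)\,T_C(\boldsymbol V_C,\boldsymbol u_C)^*.$$

This matrix is positive semidefinite of order at most $r^{|\partial C|}$. For each value of $\boldsymbol V_C$, write it as a sum of $r^{|\partial C|}$ outer products. Choosing one summand per component expresses $p$ as a sum of at most $r^{2\sqrt N}$ squared moduli, each of a function of the form (1).

Each such function has a structured circuit of width at most $r^{\sqrt N}2^{2b}$. Its index at a vtree node records $\sigma$ and the values of those variables of the current component that lie below the node. For constant $r$, the total size is $2^{O(\sqrt N)}$. ∎
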